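# Short Proofs of Identification and Recovery When Both Covariates and Labels Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is often used on unlabeled data whose distribution differs from the one it was trained on. Under the sparse joint shift (SJS) model of Chen, Zaharia and Zou, the change is driven by the label and a few features. They show that a linear independence condition makes the new distribution identifiable, and they state a finite-sample guarantee for their estimator SEES-d. We give short, self-contained proofs of both results. Identifiability follows from one subtraction. The finite-sample guarantee follows from Hoeffding's inequality and the triangle inequality, applied to the square root of the objective. This replaces the three lemmas of the original argument and yields the stated $n^{-1/2}$ rate, where that argument reaches only $n^{-1/4}$. We also show by example that the sample-size threshold of SEES-d cannot be uniform in the number of features.

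## 1 Introduction

The accuracy of a deployed machine learning (ML) model can change when its inputs change, and fresh labels are seldom available to measure it. Chen, Zaharia and Zou [4] study this problem under sparse joint shift (SJS), in which the label and at most $m$ of the $d$ features drive the change. Their main theorem [4, Theorem 1] says that unlabeled target data then determine the whole target distribution, provided certain source densities are linearly independent. Its quantitative counterpart [4, Theorem 3] says that a least-squares estimator, SEES-d, recovers the shifted features and the importance weights from finite samples.

Both proofs do avoidable work. The first derives a linear system for each of two candidate distributions by repeated conditioning, and then compares the systems. The second uses three lemmas: stability of minimizers under strong convexity, uniqueness of the population minimizer, and concentration of the squared objective. It then treats the features and the weights separately.

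We work throughout with the difference of two weight functions. This difference depends on at most $2m$ features, so the hypothesis applies to it directly. For finite samples we bound it once, and the bound gives both the features and the weights.

**Why take a square root: a motivating example.** If the function $t^2$ is known up to a uniform error $\varepsilon$, its minimizer is located only to order $\sqrt\varepsilon$. If $|t|$ is known up to the same error, the minimizer is located to order $\varepsilon$. The proof in [4] is in the first situation: it ends with a bound of order $n^{-1/2}$ on the *squared* error of the weights. The square root of the objective has the same minimizers and puts us in the second situation.

In summary, **this paper provides**:

1. A four-sentence proof of the identifiability theorem. It keeps the last step of the original proof and removes the conditioning computations.
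2. A proof of the finite-sample guarantee at the stated rate, with explicit constants. It uses no convexity argument and no separate comparison of index sets.
3. An example showing that the phrase "independent of $d$" in that guarantee cannot be read uniformly, and a small change to SEES-d after which it can.

**Related Work.** **Sparse joint shift:** The model, the two statements, the estimator, and the idea of fixing the union of two index sets are due to [4]. Tasche [11, 12] extends SJS to general $\sigma$-algebras and characterizes it by measurability of the weight. He proves identifiability under a rank condition, using a matrix form of the law of total probability. He also suggests changes to the SEES algorithms, whereas we analyze SEES-d as first defined. Amoukou et al. [1] characterize the shifted features at the population level. We know of no other proof of the finite-sample guarantee.

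**Label shift:** This is the case $m=0$. Linear independence as the condition for identifiability appears in [6, Lemma 1], and estimation by confusion matrices in [8, 10]. Working with the unsquared residual of an estimated linear system is a device of Pires and Szepesvári [9], used for label shift by Azizzadenesheli et al. [2]. We apply it while the index set is still unknown.

**Sparse recovery:** Subtracting two sparse solutions is the standard route to uniqueness [5]. Our constants $\mu_J$ play the role of restricted eigenvalues [3].

## 2 Preliminaries and Problem Statement

This section fixes the notation and recalls the definitions of [4].

**Features, labels and models.** Features are $x\in\mathcal X\subseteq\mathbb R^d$, labels are $y\in[L]=\{1,\dots,L\}$ with $L\ge2$, and $f:\mathcal X\to[L]$ is a fixed classifier. The source and target have density (or mass) functions $p_s$ and $p_t$. For densities, identities between functions, including linear relations, are understood almost everywhere.

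**Shifts and weights.** Call $J\subseteq[d]$ a *shift index set* for a distribution $p$ if $p(x_{J^c}\mid x_J,y)=p_s(x_{J^c}\mid x_J,y)$. Let $\mathcal W_J$ be the vector space of real functions of $(x,y)$ that depend only on $(x_J,y)$. Then

$$
J\text{ is a shift index set for }p\quad\Longleftrightarrow\quad p=w\,p_s\ \text{ for some }w\in\mathcal W_J. \tag{2.1}
$$

For the forward direction, take $w=p(x_J,y)/p_s(x_J,y)$. For the converse, integrate out $x_{J^c}$ and divide.

We use (2.1) only for $|J|\le m$, under the hypotheses of Theorem 1 or 2. The denominator is then positive: a linearly independent family has no zero member, so $p_s(x_{I\cup J},y)>0$, and hence $p_s(x_J,y)>0$, for (almost) every $x\in\mathcal X$.

**Problem statement.** The pair $(p_s,p_t)$ is under *$m$-SJS* if $p_t$ has a shift index set $I$ with $|I|\le m$. The shift is *exact* if no shift index set has fewer than $m$ elements. Write $p_t=w^*p_s$ with $w^*\in\mathcal W_I$. We ask whether $p_s(x,y)$ and $p_t(x)$ determine $p_t(x,y)$. We then ask how well $I$ and $w^*$ can be estimated from two independent i.i.d. samples, one of $n_s$ labeled source points and one of $n_t$ unlabeled target points.

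## 3 Identifiability: One Subtraction Suffices

A competing explanation of the target features may use a different index set, and the definition must allow for this.

**Definition 1 (Identifiable).** A pair $(p_s,p_t)$ under $m$-SJS is *identifiable* if $p_t$ is the only distribution that has feature marginal $p_t(x)$ and a shift index set of size at most $m$.

**Theorem 1** ([4, Theorem 1]). *Let $(p_s,p_t)$ be under $m$-SJS with shift index set $I$. Suppose that for every $J\subseteq[d]$ with $|J|\le m$ and every $\bar x\in\mathcal X$, the $L$ functions*

$$
x_{(I\cup J)^c}\longmapsto p_s\big(x_{(I\cup J)^c},\,x_{I\cup J}=\bar x_{I\cup J},\,y=i\big),\qquad i\in[L],
$$

*are linearly independent. Then $(p_s,p_t)$ is identifiable.*

The reason is that two candidates differ by $h\,p_s$ with $h\in\mathcal W_{I\cup J}$, and the hypothesis says that no nonzero function of this form has zero feature marginal. The proofs are in Appendix B.

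## 4 Recovering the Shift from Finite Samples

Now let $\mathcal X=[v]^d$ with $2m\le d$, and write $\|w\|=\max_{x,y}|w(x,y)|$.

### 4.1 The estimator SEES-d

A *cell* is a triple $(\kappa,z,a)$ with $\kappa\subseteq[d]$, $|\kappa|=2m$, $z\in[v]^\kappa$ and $a\in[L]$. Abbreviate

$$
p_t(z,a)=p_t(x_\kappa=z,\,f(x)=a),\qquad p_s(z,a,y)=p_s(x_\kappa=z,\,f(x)=a,\,y).
$$

For $|J|=m$ and $w\in\mathcal W_J$, the *residual* in a cell with $\kappa\supseteq J$ is

$$
r_w(\kappa,z,a)=p_t(z,a)-\sum_{y=1}^L w(z,y)\,p_s(z,a,y).
$$

Let $\hat r_w$ be the same expression with sample frequencies in place of probabilities. SEES-d returns a solution $(\hat J,\hat w)$ of

$$
\min_{|J|=m,\ w\in\mathcal W_J}\ \sum_{\kappa\supseteq J}\ \sum_{z,a}\hat r_w(\kappa,z,a)^2. \tag{4.1}
$$

For every $J$, the sum runs over $N=\binom{d-m}{m}$ sets $\kappa$ with $T=Lv^{2m}$ cells each. Let $R_J(w)$ and $\hat R_J(w)$ be the root mean squares of $r_w$ and $\hat r_w$ over these $NT$ cells. Solving (4.1) is the same as minimizing $\hat R_J(w)$.

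### 4.2 When does SEES-d recover the shift?

The answer involves the following population quantities, in which $J$ ranges over sets of size $m$.

- $\mu_J$ is the infimum of $R_J(w)/\|w-w^*\|$ over $w\in\mathcal W_J\setminus\{w^*\}$, and $\mu=\min_J\mu_J$.
- $\gamma$ is the distance in $\|\cdot\|$ from $w^*$ to $\bigcup_{J\ne I}\mathcal W_J$, capped at $1$.
- $\sigma$ is the smallest singular value among the $L\times L$ confusion matrices $C_{\kappa,z}=(p_s(z,a,y))_{a,y}$ with $\kappa\supseteq I$.

For $\delta\in(0,1)$, put

$$
\Lambda=2m\log d+m\log v+2\log L+\log\frac1\delta,\qquad
\varepsilon=\sqrt\Lambda\left(\sqrt{\frac1{2n_s}}+LM\sqrt{\frac1{2n_t}}\right),
$$

where $M$ is the bound in hypothesis (iii) below.

**Theorem 2** ([4, Theorem 3], with explicit constants). *Suppose that*

*(i) $(p_s,p_t)$ is under exact $m$-SJS with shift index set $I$;*

*(ii) for every $|J|\le m$ and $\bar x\in\mathcal X$, the $L$ functions $a\mapsto p_s(f(x)=a,\,x_{I\cup J}=\bar x_{I\cup J},\,y=i)$, $i\in[L]$, are linearly independent;*

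*(iii) $\|w^*\|\le M$.*

*Then $\sigma$ and $c=\mu\gamma/(16LM)$ are positive. If $\varepsilon<c$, then with probability at least $1-\delta$ every solution of (4.1) satisfies*

$$
\hat J=I\qquad\text{and}\qquad\|\hat w-w^*\|\le\frac{16L^{3/2}Mv^m}{\sigma}\,\varepsilon .
$$

The condition $\varepsilon<c$ and the error $O(\varepsilon)$ are those stated in [4]. The fitted weights need not be bounded. The proof also applies if (4.1) is restricted to any feasible set containing $(I,w^*)$, for example by requiring $0\le w\le M$.

### 4.3 How does the threshold depend on the dimension?

The constant $c$ is described in [4] as independent of $d$, $n_s$ and $n_t$. Ours is a function of $L$, $M$ and the population quantities $\mu$ and $\gamma$ alone. The original proof also works with population quantities, among them the *gap*: the least value of the population version of (4.1) over $J\neq I$.

A stronger reading would ask for one $c$ that serves all dimensions as long as the conditioning and the gap stay fixed. Theorem 2 does not give this, since its proof shows only $\mu\ge\sigma/\sqrt{NT}$. In fact the stronger reading is false.

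**Proposition 3.** *For each $d\ge3$ there is an instance satisfying (i)–(iii) with $m=1$, $v=L=2$, $M=3/2$, $\sigma=1/8$, $\gamma=1/2$ and gap $1/32$, such that the following holds. If $n_s=n_t=n\to\infty$ and $d/n\to\infty$, then $\Pr(\hat J=I)\to0$.*

Taking $d=n^2$ and fixing $\delta$ gives $\varepsilon\to0$, and yet SEES-d fails. Noise accumulates over all $N$ sets $\kappa$, while a wrong index set may be exposed by only one of them. The proof in [4] misses this because it bounds the number of sets $\kappa$ by a factor that does not involve $d$. On these instances, Theorem 2 shows that $n$ of order $d\log d$ suffices, which is sharp up to the logarithm.

Uniformity does hold if the sum over $\kappa$ in (4.1) is replaced by a maximum. For that estimator the same proof gives Theorem 2 with $c=\sigma\gamma/(16L^{3/2}Mv^m)$, as noted at the end of Appendix B.2.

## 5 Conclusion

Both guarantees for SJS come from the fact that a difference of two candidate weights depends on at most $2m$ features. With exact marginals this difference vanishes. With estimated marginals, the triangle inequality makes it too small for the index set to be wrong. Whether the maximum variant of SEES-d also performs better in practice remains to be tested.

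## A Limitation Discussion

The constants are not optimized. The term "exact" is not defined in [4], and we use the meaning it has in the proof there.

If $\mathcal X$ is a proper subset of $[v]^d$, a smallest shift index set need not be unique. In that case "exact" must be read as saying that $I$ is the only shift index set of size at most $m$. This gives $\gamma>0$ directly, and the rest of Appendix B.2 is unchanged, with $\sigma$ taken over the values $z$ that occur in $\mathcal X$.

## B Missing Proofs

### B.1 Proof of Theorem 1

Let $p_a$ have feature marginal $p_t(x)$ and a shift index set $J$ with $|J|\le m$. By (2.1), $p_t-p_a=h\,p_s$ with $h\in\mathcal W_{I\cup J}$, and summing over $y$ gives

$$
\sum_{y=1}^L h(x_{I\cup J},y)\,p_s(x,y)=0 .
$$

For (almost) every fixed $x_{I\cup J}$, this is a linear relation with constant coefficients among the $L$ functions in the hypothesis. Hence $h=0$ and $p_a=p_t$. $\square$

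### B.2 Proof of Theorem 2

We use Hoeffding's inequality [7]: the frequency of an event in $n$ i.i.d. trials differs from its probability by more than $t$ with probability at most $2e^{-2nt^2}$. Note that $M\ge1$, because $w^*$ has mean $1$ under $p_s$.

**The constants are positive.** By (i), $|I|=m$. For any other $J$ of size $m$ we have $w^*\notin\mathcal W_J$, since otherwise $w^*\in\mathcal W_I\cap\mathcal W_J=\mathcal W_{I\cap J}$, contrary to (i). These finitely many subspaces are closed, so $\gamma>0$. Hypothesis (ii) with $J=\kappa\setminus I$ says that $C_{\kappa,z}$ is invertible for $\kappa\supseteq I$, so $\sigma>0$.

Let $|J|=m$, $w\in\mathcal W_J$ and $\kappa\supseteq I\cup J$. Both $w$ and $w^*$ are functions of $(x_\kappa,y)$, so $p_t=w^*p_s$ gives

$$
r_w(\kappa,z,\cdot)=C_{\kappa,z}\,(w^*-w)(z,\cdot).
$$

Thus $\sum_{z,a}r_w(\kappa,z,a)^2\ge\sigma^2\|w-w^*\|^2$. Of the $N$ sets $\kappa\supseteq J$, at least one contains $I$, and all do when $J=I$. Therefore

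$$
R_I(w^*)=0,\qquad \mu\ge\frac{\sigma}{\sqrt{NT}},\qquad \mu_I\ge\frac{\sigma}{\sqrt T}. \tag{B.1}
$$

**The frequencies are accurate.** Put $B=d^{2m}v^mL^2\ge4$, so that $e^{-\Lambda}=\delta/B$. Over all cells there are at most $2B^2$ probabilities $p_t(z,a)$ and $p_s(z,a,y)$. Also, $\varepsilon^2\ge\Lambda/(2n)$ for both $n=n_s$ and $n=n_t$. So all the frequencies are within $2\varepsilon$ of their probabilities, except with probability at most $2B^2\cdot2(\delta/B)^4\le\delta$.

Assume they are. Then $|\hat r_w-r_w|\le2\varepsilon(1+L\|w\|)$ in every cell, and $\|w\|\le M+\|w-w^*\|$. The root mean square is a norm, so for all $J$ and all $w\in\mathcal W_J$,

$$
|\hat R_J(w)-R_J(w)|\le4LM\varepsilon+2L\varepsilon\|w-w^*\|. \tag{B.2}
$$

**Comparing with the truth.** Let $E=\|\hat w-w^*\|$. By minimality, (B.1) and (B.2), we have $\hat R_{\hat J}(\hat w)\le\hat R_I(w^*)\le4LM\varepsilon$. Applying (B.2) once more,

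$$
\mu_{\hat J}\,E\ \le\ R_{\hat J}(\hat w)\ \le\ 8LM\varepsilon+2L\varepsilon E .
$$

Since $\varepsilon<c$, we have $2L\varepsilon\le\mu_{\hat J}/2$, and so

$$
E\le\frac{16LM\varepsilon}{\mu_{\hat J}}<\gamma .
$$

By the definition of $\gamma$, this forces $\hat J=I$. The same display, with $\mu_I\ge\sigma/\sqrt T$, is then the claimed error bound. $\square$

**The maximum variant.** Redefine $R_J$ and $\hat R_J$ as the maximum over $\kappa\supseteq J$ of the root mean square over $(z,a)$. One set $\kappa\supseteq I\cup J$ now gives $\mu_J\ge\sigma/\sqrt T$ for every $J$. The new expression is still a norm bounded by the largest absolute entry, so (B.2) and the last step are unchanged.

### B.3 Proof of Proposition 3

**The instance.** Code the features and labels by $\{0,1\}$. In both domains, let $x_1,x_2,x_3$ be independent, let $x_j=x_3$ for $j\ge4$, and let $y=f(x)=x_2\oplus x_3$. The three bits are fair, except that $p_t(x_1=1)=3/4$.

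Then $I=\{1\}$ and $w^*=\frac12+x_1$, so the shift is exact, $M=3/2$ and $\gamma=1/2$. For each $j\ge2$, the triple $(x_1,x_j,y)$ is uniform under $p_s$. Hence $C_{\{1,j\},z}$ is $1/8$ times the identity, which gives (ii) and $\sigma=1/8$.

For $J=\{j\}$ with $j\geq 2$, the set $\kappa=\{1,j\}$ contributes $\frac1{64}\sum_{x_1,x_j,y}(w^*-w)^2\ge\frac1{32}$ to the population objective. At $w=1$ equality holds and all other sets contribute zero. So the gap is $1/32$.

**A wrong index set has bounded objective.** Take $J=\{3\}$ and

$$
w(x_3,y)=\frac{\hat p_t(x_3,\,f(x)=y)}{\hat p_s(x_3,y)} .
$$

These four ratios tend to $1$ in probability. With probability tending to one, they are therefore well defined and lie in $[0,M]$.

The empirical residual vanishes on every $\kappa=\{3,j\}$ with $j\ge4$. On each of $\{1,3\}$ and $\{2,3\}$ it is a difference of two probability vectors, so its sum of squares is at most $2$. The objective (4.1) at $(J,w)$ is thus at most $4$.

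**The true index set does not.** For $b\in\{0,1\}$, let $s_b$ and $t_b$ be the source and target frequencies of the event $\{x_1=0,\ x_3=b,\ f(x)=0\}$. Let $w\in\mathcal W_{\{1\}}$, and let $u$ be its value at $x_1=y=0$.

Each of the $d-2$ sets $\kappa=\{1,j\}$ with $j\ge3$ has two cells with residuals $t_0-us_0$ and $t_1-us_1$. Put

$$
Z=t_0s_1-t_1s_0=(t_0-us_0)s_1-(t_1-us_1)s_0 .
$$

Since $s_0^2+s_1^2\le1$, the Cauchy–Schwarz inequality shows that the objective is at least $(d-2)Z^2$ for every such $w$.

The law of $Z$ does not depend on $d$, and

$$
\sqrt n\,Z=s_1\sqrt n\,(t_0-t_1)+t_1\sqrt n\,(s_1-s_0).
$$

Here $s_1\to1/8$ and $t_1\to1/16$ in probability. The two differences are independent averages of centered i.i.d. variables with positive variance. By the central limit theorem and Slutsky's theorem, $\sqrt n\,Z$ converges in law to a nondegenerate normal variable. As $d/n\to\infty$,

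$$
\Pr\big((d-2)Z^2\le4\big)=\Pr\Big(nZ^2\le\frac{4n}{d-2}\Big)\longrightarrow0 .
$$

So with probability tending to one, $\{3\}$ attains a strictly smaller objective than $I$. $\square$
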